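# Beyond Consecutive Successes: Limits of Block Controllability for Restless Networked Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A restless control system applies zero input whenever a control packet is lost. Its block controllability has been measured by the probability of a run of consecutive successful transmissions. We ask what the best controller with acknowledgments can achieve for a given plant. We consider controllable linear plants of order $n$ with an invertible state matrix, almost every initial state, and blocks of $T$ slots with independent successes of probability $p$. For every such single-input plant, the optimal probability of steering the state estimate to its target is $\Theta(T^hp^n)$ when $T$ is large and $pT$ is bounded. The integer $h$ depends only on the characteristic polynomial. It takes every value from $1$, the order given by runs, to $n$, the order of a system with local feedback. We also find the order for multi-input plants whose eigenvalue ratios generate no nontrivial root of unity. For single-input plants with positive, multiplicatively independent eigenvalues, the optimal mean time to reach the origin is $\Theta(p^{-n})$ as $p\to0$, as for runs. For the triple integrator, however, a controller based on divisibility beats runs by a factor of order at least $\log(1/p)$, and no controller gains a power of $p$. Finally, for single-input plants in dense Poisson networks with block length proportional to the density, classical ALOHA outperforms block ALOHA by an unbounded factor once each controller draws its access decisions at the start of the block.

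## I. Introduction

When many control loops share a wireless channel, most control packets may be lost, and the access protocol must be chosen according to which loss patterns the plant can tolerate. Ghatak, Joseph, and Quan [1] proposed a framework for this choice in Poisson networks. Their *restless* system applies zero input after a loss, and its controller then restarts a plan of $v$ inputs. Their *rested* system freezes its state by local feedback. The former is declared block controllable if a block contains $v$ consecutive successes, and the latter if it contains $v$ successes in total. The run criterion is also the basis of the latency and age analysis in [2]. It describes one controller, however, and leaves open whether another could use successes that are far apart.

Earlier work on controllability under losses mostly lets the inputs depend on the entire loss pattern. Jungers, Kundu, and Heemels [3] decide controllability for patterns generated by an automaton, and Dilip [4] studies the probability that a Bernoulli pattern gives a reachability matrix of full rank. Advance knowledge of the switching signal is known to matter for switching delays [5] and for output feedback in switched systems [6]. In intermittent Kalman filtering, degenerate spectra change the critical loss rate [7], and Park and Sahai [8] trace this effect to *eigenvalue cycles*, which are sets of eigenvalues whose ratios are roots of unity. We take this notion from [8], and the use of zeros of linear recurrences from [3]. To our knowledge, these works do not determine how likely a causal controller is to steer a given plant to its target.

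We study this question for controllable plants with an invertible state matrix and almost every initial state. Our contributions are as follows.

- *Blocks with few successes:* For every single-input plant, we show that the optimal probability is $\Theta(T^hp^n)$ when $T$ is large and $pT$ is bounded, and we identify $h$. The two systems of [1] correspond to the extremes $h=1$ and $h=n$. We also treat multi-input plants whose eigenvalue ratios generate no nontrivial root of unity.
- *Long horizons:* Runs are optimal up to a constant for single-input plants with positive, multiplicatively independent eigenvalues. They are not for the triple integrator, although it has $h=1$. Its optimal mean time to the origin is $p^{-3+o(1)}$ and is also $O(p^{-3}/\log(1/p))$.
- *Channel access:* For single-input plants in dense networks with block length proportional to the density, we compare the ALOHA protocols under optimal control. The advantage of block ALOHA reported in [1] is reversed when a controller plans around its own access schedule.

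Overall, the value of a scattered success depends on the arithmetic of the plant's spectrum, which the run length does not capture.

## II. Networked Control System Model

### A. Controlled System Model

We consider one block, with slots $t=0,\dots,T-1$. As in [1], the controller measures the state at the start of the block and propagates the estimate
$$
\hat x(t+1)=A\hat x(t)+S(t)Bu(t),\qquad \hat x(0)=x_0\in\mathbb R^n. \tag{1}
$$
The acknowledgments $S(t)\in\{0,1\}$ are independent, with $\mathbb P(S(t)=1)=p\in(0,1)$. A *policy* chooses $u(t)\in\mathbb R^m$ from $x_0$, $S(0),\dots,S(t-1)$, and private randomness. It succeeds if $\hat x(t)=x_{\rm des}$ for some $t\le T$.

Throughout, $A$ is invertible and $(A,B)$ is controllable. We drop the assumption of [1] that the range of $B$ contains that of $I-A$. That assumption makes the range of $B$ invariant under $A$, so for a controllable plant it forces $B$ to have rank $n$.

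Let $y(t)=A^{-t}\hat x(t)$, and let $\mathcal B_t$ be the range of $A^{-t-1}B$ for $t\in\mathbb Z$. A loss leaves $y$ unchanged, and a success in slot $t$ adds to $y$ a chosen vector of $\mathcal B_t$. For a single input $B=b$, we write $b_t=A^{-t-1}b$.

### B. Optimal Block Controllability

**Definition 1.** A set of acknowledgment words $\mathcal W\subseteq\{0,1\}^T$ is *feasible* if, for every $x_0$, some deterministic policy gives $\hat x(T)=0$ on all words of $\mathcal W$. The *optimal block controllability* $V_T(p)$ is the largest probability of a feasible set.

**Proposition 1.** *Fix $x_{\rm des}$ and $T$. For every $x_0$, some policy attains $\hat x(T)=x_{\rm des}$ with probability at least $V_T(p)$. For $x_0$ outside a finite union of proper affine subspaces, independent of $p$, no policy succeeds with probability greater than $V_T(p)$.*

*Proof.* For the first claim, apply Definition 1 to $x_0-A^{-T}x_{\rm des}$.

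For the second, we may condition on the private randomness. The first hitting time of $x_{\rm des}$ is then one of finitely many stopping times $\tau$ with values in $\{0,\dots,T,\infty\}$. For each $\tau$, the requirement that $\hat x(\tau)=x_{\rm des}$ on $\{\tau<\infty\}$ is a system of linear equations in $x_0$ and the inputs attached to the prefixes of words. The $x_0$ for which it is solvable form an affine subspace, possibly empty. Discard these subspaces when they are proper. For any remaining $\tau$, subtracting the solutions for $x_0$ and for $0$ gives $\hat x(\tau)=0$. Zero inputs after $\tau$ then show that $\{\tau<\infty\}$ is feasible. ∎

By superposing the policies for a basis of initial states, we can serve a feasible set $\mathcal W$ with a policy that is linear in $x_0$. For a prefix $w$ of length $t$, let $U_w$ be the image of the resulting linear map $x_0\mapsto y(t)$. Then
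$$
U_\emptyset=\mathbb R^n,\qquad U_{w0}=U_w,\qquad U_w\subseteq U_{w1}+\mathcal B_t, \tag{2}
$$
and $U_w=\{0\}$ for every $w\in\mathcal W$.

## III. Controllability in Blocks with Few Successes

This section concerns the regime in which the mean number of successes $pT$ is bounded. For a controllable single-input plant, the run length of [1] is $v=n$. For large $T$, its restless and rested criteria then have probabilities $\Theta(Tp^n)$ and $\Theta(T^np^n)$, respectively.

Our upper bounds show that certain successes must fall in a short list of slots fixed beforehand. The following count converts this into a probability.

**Proposition 2.** *Attach a set $X(w)$ of at most $M$ slots to every word $w$ that is empty or ends in a one. Call a success exceptional if its slot lies in $X(w)$, where $w$ is the prefix ending at the preceding success, or the empty word if there is none. If every word of $\mathcal W$ has at least $k$ successes, of which at least $\kappa\le k$ are exceptional, then*
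$$
\mathbb P(\mathcal W)\le 2^kM^\kappa T^{k-\kappa}p^ke^{2pT}.
$$

*Proof.* Take a word with $j$ successes. Record the ranks of $\kappa$ exceptional successes, their positions in the corresponding lists, and the set of slots of the other successes. These data recover the successes in time order. Hence there are at most $\binom j\kappa M^\kappa\binom T{j-\kappa}\le 2^jM^\kappa T^{j-\kappa}/(j-\kappa)!$ such words. Each has probability at most $p^j$, and summing over $j\ge k$ gives the bound. ∎

### A. Single-Input Systems

Let $N$ be the least positive integer such that $\zeta^N=1$ for every root of unity $\zeta$ that is a ratio of two eigenvalues of $A$. For each residue $j$ modulo $N$, set
$$
K_j=\operatorname{span}\{b_t:\ t\equiv j \pmod N\}.
$$

**Definition 2.** The *rest index* $h$ is the greatest length of a chain
$$
\{0\}=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_h,\qquad F_i=F_{i-1}+K_{j_i}. \tag{3}
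$$

By controllability, a longest chain ends at $\mathbb R^n$. Controllable single-input pairs with the same characteristic polynomial are similar, so $h$ depends only on that polynomial.

**Theorem 1.** *Consider a controllable single-input plant with invertible $A$ and rest index $h$. There is a constant $C$, depending only on $n$ and $N$, such that for all $p$ and all $T\ge2n^2N$,*
$$
p^{\,n-h}\left(1-e^{-pT/(2hN)}\right)^h\le V_T(p)\le C\,T^hp^ne^{2pT}.
$$
*In particular, $V_T(p)=\Theta(T^hp^n)$ when $pT$ is bounded. The policy giving the lower bound does not depend on $p$.*

*Proof.* See Appendix A. ∎

Thus, up to $h$ of the $n$ required successes can be taken whenever they happen to arrive, and the others must occur by appointment. The next result identifies the extreme cases.

**Proposition 3.** *The rest index is $1$ if and only if no ratio of distinct eigenvalues is a root of unity. It is $n$ if and only if some positive power of $A$ is a multiple of the identity. Every value in $\{1,\dots,n\}$ occurs.*

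*Proof.* If $N=1$, then $K_0=\mathbb R^n$ and $h=1$. If $N>1$, then $A^N$ has a complex eigenspace of dimension at least two. It therefore has no cyclic vector, so every $K_j$ is proper and $h\ge2$.

If $h=n$, then $F_1$ is a line. So $b$, and hence every $A^tb$, is an eigenvector of $A^N$ with the same eigenvalue, and $A^N$ is scalar. Conversely, if a power of $A$ is scalar, then so is $A^N$. Every $K_j$ is then a line, and $h=n$.

Finally, take the characteristic polynomial $(z^k-1)g(z)$, where $g$ has $n-k$ distinct real roots greater than $1$. Then $N=k$. Each $K_j$ is the sum of $\ker g(A)$ and one of $k$ independent lines in $\ker(A^k-I)$, so $h=k$. ∎

### B. Multi-Input Systems

Let $\nu$ be the least number of slots for which $\mathcal B_{t_1}+\dots+\mathcal B_{t_\nu}=\mathbb R^n$. It is at most the controllability index and can be smaller.

**Theorem 2.** *Consider a controllable plant with invertible $A$. Suppose that the multiplicative group generated by its eigenvalue ratios contains no root of unity other than $1$, as happens when all eigenvalues are positive. There are constants $\ell$ and $C$, depending on the plant, such that for all $p$ and all $T>\ell$,*
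$$
p^{\,\nu-1}\left(1-e^{-p(T-\ell)}\right)\le V_T(p)\le C\,Tp^\nu e^{2pT}.
$$

*Proof.* See Appendix B. ∎

## IV. Controllability over Long Horizons

We now take $x_{\rm des}=0$ and remove the block boundary. Let $\tau^*(p)$ be the infimum over policies of the mean time to reach the origin from $x_0$. With a single input, waiting for $n$ consecutive successes takes mean time $p^{-1}+\dots+p^{-n}$. When $h=1$, Theorem 1 suggests that this order cannot be improved. However, a long horizon contains many failed attempts, and these may leave the state in a favorable position.

### A. Multiplicatively Independent Eigenvalues

Positive numbers $\mu_1,\dots,\mu_n$ are *multiplicatively independent* if $\prod_i\mu_i^{k_i}\ne1$ for every nonzero integer vector $k$. Distinct primes are an example.

**Theorem 3.** *Consider a controllable single-input plant whose $n$ eigenvalues are positive and multiplicatively independent. Then $V_T(p)\le CTp^n$ for all $T$ and $p$, with $C$ depending only on $n$. Moreover, $\tau^*(p)=\Theta(p^{-n})$ as $p\to0$, for almost every $x_0$.*

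*Proof.* See Appendix C. ∎

### B. The Triple Integrator

Every controllable single-input plant with characteristic polynomial $(z-1)^3$ is similar to the following one, with state $(a,s,z)$:
$$
a^+=a+Su,\qquad s^+=s+a^+,\qquad z^+=z+2s+a^+. \tag{4}
$$
This is a cart whose acceleration $a$ is held between packets. Its velocity is $s$, and $z$ is twice its position.

Suppose that $w=-z/s$ is a positive integer. A packet that sets $a=s^2/z$ then brings the cart to $s=z=0$ exactly $w$ slots later, and one more packet sets $a=0$. While $a=1$, the quantity $\Delta=s^2-z$ is constant and $s$ passes through consecutive integers. If $\Delta$ is an integer, each small divisor of $\Delta$ therefore gives an opportunity to brake. Algorithm 1 keeps the state on an integer lattice and produces a new $\Delta$ every $O(1/p)$ slots on average.

> **Algorithm 1: Steering the triple integrator.**
> Let $L=\lfloor1/p\rfloor$. To *request* an acceleration, send the input that produces it in every slot until it is acknowledged. To *wait*, send zero.
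>
> 0. Follow a three-input plan to the origin, replanning after each loss, until two consecutive packets arrive. Now $s=z=0$. Go to Step 6.
> 1. The state is a nonzero multiple of $(1,1,1)$. Choose units so that $a=1$, and wait until $s=L+1$.
> 2. Request $a=0$. Then wait until $z\ge0$.
> 3. Request $a=-1$. Then wait until $s=-(L+1)$.
> 4. Request $a=0$. Then wait until $z\le0$.
> 5. Request $a=1$. Then wait, except that in each slot with $\sqrt L<s\le L$, $s\mid z$, and $s^2-z\le12L^2$, send the input that sets $a=s^2/z$. If such a packet arrives, wait until $s=z=0$ and go to Step 6. If $s$ reaches $L+1$ first, go to Step 2.
> 6. Send $u=-a$ once. Stop if the state is now zero. Otherwise, go to Step 1.

**Theorem 4.** *Consider the plant (4). There is an absolute constant $C$ such that, for all sufficiently small $p$,*
$$
p^{-3}\exp\left(-\frac{C\log(1/p)}{\log\log(1/p)}\right)\le\tau^*(p)\le\frac{C\,p^{-3}}{\log(1/p)}.
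$$
*The lower bound holds for almost every $x_0$. Algorithm 1 achieves the upper bound for every $x_0$.*

*Proof.* See Appendix D. ∎

In particular, the factor $e^{2pT}$ in Theorem 1 cannot be replaced by a constant, even when $h=1$.

## V. ALOHA-Based Channel Access

We return to the network of [1]. The interfering controllers form a Poisson point process $\Phi$ of density $\lambda$, with Rayleigh fading and path-loss exponent $\alpha>2$. Under block ALOHA, each controller is active for the whole block with probability $q$. Under classical ALOHA, it is active in each slot independently with probability $q$. Active controllers always transmit, using dummy data if necessary.

Let $r_0$ be the link distance and $\gamma$ the decoding threshold. Let $P_0>0$ be the success probability without interference, and define
$$
f(r)=\frac{\gamma r^{-\alpha}}{r_0^{-\alpha}+\gamma r^{-\alpha}},\qquad \omega=2\pi\int_0^\infty f(r)\,r\,dr<\infty.
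$$
Given $\Phi$, and the active set under block ALOHA, the transmissions of the typical controller succeed independently [1]. With $r_i$ the distance to the $i$th interferer, their success probabilities under the two protocols are
$$
P_{\rm blk}=P_0\prod_{i\text{ active}}(1-f(r_i)),\qquad P_{\rm cls}=P_0\prod_i(1-qf(r_i)).
$$
The probability generating functional of $\Phi$ gives, as in [9],
$$
\mathbb E P_{\rm blk}=\mathbb EP_{\rm cls}=P_0e^{-\omega\lambda q},\qquad
\mathbb EP_{\rm cls}^j=P_0^j\exp\left(-2\pi\lambda\int_0^\infty\left[1-(1-qf(r))^j\right]r\,dr\right). \tag{5}
$$

**Theorem 5.** *Consider a typical controllable single-input plant with invertible $A$ and rest index $h$. Let $\lambda\to\infty$ with $T/\lambda\to\theta\in(0,\infty)$. For almost every $x_0$, the probability of reaching $x_{\rm des}$, averaged over the network and optimized over $q$ and the policy, is*

1. *$\Theta(\lambda^{h-n})$ under classical ALOHA, if each access decision is revealed in its own slot;*
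2. *$\Omega(1/\lambda)$ and $O(\log\lambda/\lambda)$ under block ALOHA;*
3. *$\Theta(1)$ under classical ALOHA, if the controller draws its own $T$ access decisions at the start of the block.*

*The lower bounds require no knowledge of $\Phi$.*

*Proof.* See Appendix E. ∎

Cases 1 and 3 produce the same interference and require no coordination. They differ only in when the controller reads its own random decisions.

## VI. Examples and Discussion

A sampled oscillator with eigenvalues $e^{\pm i\varphi}$, $0<\varphi<\pi$, has $h=2$ if $\varphi/\pi$ is rational and $h=1$ otherwise. In the rational case, it attains the order of a rested system without local feedback.

The rest index can exceed the size of the largest eigenvalue cycle. The polynomial $(z^2-4)(z^3-1)$ has cycles of sizes two and three, and $N=6$. Each $K_j$ is the sum of a line indexed by $j$ modulo $2$ and a line indexed by $j$ modulo $3$. The residues $0,2,4,1$ give a chain of dimensions $2,3,4,5$, so $h=4$. For bounded $pT$, the optimal probability is $\Theta(T^4p^5)$, while runs give $\Theta(Tp^5)$.

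With several inputs, consecutive slots may be a poor choice even without cycles. Let $n=4$ and $B=[\,b\ \ Ab\,]$, where $(A,b)$ is controllable and $A$ has positive eigenvalues. The controllability index is $3$, but the pattern $101$ spans the state space. Hence $\nu=2$, and Theorem 2 gives a gain of order $1/p$ over runs.

Theorem 5 confirms the preference of [1] for block ALOHA when access is revealed slot by slot and $h\le n-2$. That preference fails when $h=n$, and it fails for every plant in the theorem when the schedule is drawn in advance.

These results concern exact steering of the estimate (1) with unconstrained inputs. The constants in the upper bounds of Theorems 1–3 come from Diophantine estimates and are far too large for numerical design.

## VII. Conclusion

We determined the order of the optimal block controllability, for bounded $pT$, of every controllable single-input restless system with an invertible state matrix. The rest index places each such plant on a scale between the restless and rested criteria. Over long horizons, runs are optimal in order for positive, multiplicatively independent spectra, but not for the triple integrator. We have not determined the order for general multi-input plants with eigenvalue cycles, or the optimal mean time for a general plant. The gap between the two bounds in Theorem 4 also remains open.

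## Appendix A: Proof of Theorem 1

We use the following theorem of Schmidt [10]. Consider a complex linear recurrence sequence, indexed by $\mathbb Z$, that has order at most $k$ and is not identically zero. If no ratio of two distinct characteristic roots is a root of unity, then it has at most $Z(k)$ zeros, where $Z(k)$ depends only on $k$.

*Lower bound.* Fix a longest chain (3), and let $d_i=\dim F_i-\dim F_{i-1}$. Each $F_i$ is invariant under $A^{N}$ and $A^{-N}$. For $t\equiv j_i$, the class of $b_t$ is a cyclic vector for the map induced by $A^{-N}$ on $F_i/F_{i-1}$. Therefore,
$$
b_t,\ b_{t+N},\ \dots,\ b_{t+(d_i-1)N} \tag{6}
$$
form a basis of this quotient.

Take $h$ consecutive windows of $\lfloor T/h\rfloor$ slots, and assign them to $i=h,\dots,1$ in this order. Suppose $y\in F_i$ at the start of window $i$. In each slot $t\equiv j_i$ for which the slots in (6) fit in the window, send the first input of the plan that uses them to move $y$ into $F_{i-1}$. After the first such success, follow that plan. Send zero in all other slots.

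There are at least $\lfloor T/(hN)\rfloor-d_i+1\ge T/(2hN)$ starting slots. The window thus achieves $y\in F_{i-1}$ with probability at least $(1-e^{-pT/(2hN)})p^{d_i-1}$. The windows are independent and $\sum_id_i=n$, which gives the lower bound.

*Upper bound.* We first show that, for any subspace $U$ and residue $j$,
$$
K_j\not\subseteq U\quad\Longrightarrow\quad\#\{t\equiv j:\ b_t\in U\}\le Z(n). \tag{7}
$$
Choose a linear functional that vanishes on $U$ but not on $K_j$. Its values on $b_{j+kN}$, $k\in\mathbb Z$, form a nonzero recurrence whose roots are eigenvalues of $A^{-N}$. By the choice of $N$, no two distinct roots have a root of unity as their ratio. Schmidt's theorem gives (7).

Let $\mathcal F$ be the family of sums of the spaces $K_j$, including $\{0\}$. For $F\in\mathcal F$, let $h(F)$ be the greatest length of a chain of the form (3) ending at $F$. Define
$$
\psi(U)=\min_{F\in\mathcal F}\big[\dim(U+F)-h(F)\big].
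$$
Then $\psi(\mathbb R^n)=n-h$. Also $\psi(\{0\})=0$, because $h(F)\le\dim F$.

Let $X(U)$ be the set of slots $t$ such that, for some $F\in\mathcal F$, we have $b_t\in U+F$ but $K_{t\bmod N}\not\subseteq U+F$. By (7), $|X(U)|\le M:=N2^NZ(n)$.

We claim that $U\subseteq U'+\mathbb Rb_t$ implies
$$
\psi(U)\le\psi(U')+\mathbf 1\{t\in X(U)\}. \tag{8}
$$
Let $F$ attain the minimum for $U'$. If $\dim(U+F)\le\dim(U'+F)$, then $\psi(U)\le\psi(U')$. Otherwise,
$$
U+F=U'+F+\mathbb Rb_t,\qquad b_t\notin U'+F,
$$
and so $\psi(U)\le\psi(U')+1$. Suppose in addition that $t\notin X(U)$. Since $b_t\in U+F$, we have $K_{t\bmod N}\subseteq U+F$. Put $F'=F+K_{t\bmod N}$. Then $U+F'=U+F$, and $h(F')\ge h(F)+1$ because $b_t\notin F$. Consequently,
$$
\psi(U)\le\dim(U'+F)+1-(h(F)+1)=\psi(U'),
$$
which proves (8).

Now take a feasible set and the subspaces in (2), and let $X(w)=X(U_w)$. Along each word of the set, $\dim U_w$ falls from $n$ to $0$, so there are at least $n$ successes. The potential $\psi$ falls from $n-h$ to $0$, so by (8) at least $n-h$ successes are exceptional. Proposition 2 with $k=n$ and $\kappa=n-h$ completes the proof. ∎

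## Appendix B: Proof of Theorem 2

*Lower bound.* Choose $\nu$ slots that span the state space, with the first and last $\ell$ slots apart. Every translate of this pattern also spans it. In each slot $t<T-\ell$, send the first input of the plan based on the translate starting at $t$. Follow that plan after the first success. This works with probability $(1-(1-p)^{T-\ell})p^{\nu-1}$.

*Upper bound.* Let $\phi(U)$ be the least $j\ge0$ such that $U+\mathcal B_{t_1}+\dots+\mathcal B_{t_j}=\mathbb R^n$ for some integers $t_i$. Then $\phi(\mathbb R^n)=0$ and $\phi(\{0\})=\nu$. If $U\subseteq U'+\mathcal B_t$, then $\phi(U')\le\phi(U)+1$.

Suppose $\phi(U)=j\ge1$, and fix corresponding slots $t_1,\dots,t_j$. Let $\Pi:\mathbb R^n\to\mathbb R^k$ be a surjection with kernel $U+\mathcal B_{t_2}+\dots+\mathcal B_{t_j}$. By minimality, $k\ge1$. Select $k$ columns $B'$ of $B$ such that $\det(\Pi A^{-t-1}B')$ is nonzero at $t=t_1$.

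This determinant is a linear functional of an orbit of the $k$th exterior power of $A^{-1}$. As a sequence in $t$, it is therefore a recurrence of order at most $2^n$, whose roots are products of $k$ eigenvalues of $A^{-1}$. Their ratios lie in the group named in the theorem. By Schmidt's theorem, its zero set $X(U)$ has at most $Z(2^n)$ elements.

For $t\notin X(U)$, we have $U+\mathcal B_t+\mathcal B_{t_2}+\dots+\mathcal B_{t_j}=\mathbb R^n$. So $U\subseteq U'+\mathcal B_t$ implies $\phi(U')\le j$. Set $X(\mathbb R^n)=\emptyset$.

Along a word of a feasible set, $\phi(U_w)$ must step from $j$ to $j+1$ for each $j=0,\dots,\nu-1$. Each step needs a success, which is exceptional when $j\ge1$. Apply Proposition 2 with $k=\nu$ and $\kappa=\nu-1$. ∎

## Appendix C: Proof of Theorem 3

We use a theorem of Evertse, Schlickewei, and Schmidt [11]. Let $\Gamma\subseteq(\mathbb C^*)^k$ be a group of finite rank, and let $c_1,\dots,c_k\ne0$. The number of solutions of $\sum_ic_i\xi_i=1$ with $\xi\in\Gamma$ and no vanishing subsum is bounded in terms of $k$ and the rank alone.

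In suitable coordinates, $b_t=(\mu_1^t,\dots,\mu_n^t)$, where the $\mu_i$ are the eigenvalues of $A^{-1}$. Every square minor formed from distinct slots is a generalized Vandermonde determinant with distinct positive nodes, and is therefore nonzero. Call a set of slots $E$ a *short representation* of $y$ if $1\le|E|\le n-1$ and $y=\sum_{t\in E}c_tb_t$ with all $c_t\ne0$.

*The number of short representations of any $y$ is bounded in terms of $n$.* Fix $k=|E|$ and keep only $k+1$ coordinates. The vectors $b_t$, $t\in E$, remain independent. Write $E=\{t_1,\dots,t_k\}$ and $t_0=0$. Then
$$
0=\det[y,b_{t_1},\dots,b_{t_k}]=\sum_\pi\pm\,y_{\pi(0)}\prod_i\mu_i^{\,t_{\pi^{-1}(i)}},
$$
where $\pi$ ranges over bijections from columns $0,\dots,k$ to rows.

Partition the nonzero terms into minimal vanishing subsums. There are boundedly many partitions. For each partition, [11] leaves boundedly many possibilities for the ratios of terms within each part. By multiplicative independence, these ratios determine the differences $t_{\pi^{-1}(i)}-t_{\pi'^{-1}(i)}$ whenever $\pi$ and $\pi'$ belong to the same part.

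Form a graph on $\{0,\dots,k\}$ by joining all such pairs $\pi^{-1}(i),\pi'^{-1}(i)$. If it is connected, the differences determine $E$, since $t_0=0$. Otherwise, let $J$ be a component not containing $0$. The row set $\pi(J)$ is constant on each part. Hence every term in the Laplace expansion along the columns $J$ vanishes. The minors of those columns are nonzero, so all maximal minors of the remaining columns vanish. Thus $y$ lies in the span of the $b_{t_j}$ with $j\notin J\cup\{0\}$. This contradicts $c_{t_j}\ne0$ for $j\in J$, and proves the claim.

*The probability bound.* Let $X(y)$ be the union of the short representations of $y$, so that $|X(y)|\le M$ for some $M$ depending only on $n$. Call a success *effective* if its input is nonzero. Almost every $x_0$ is nonzero and has no short representation, so reaching the origin takes at least $n$ effective successes.

Just before each of the last $n-1$ of these, the slots of the remaining effective successes form a short representation of $y$. So each of them occurs in the current set $X(y)$. Since $y$ is constant between effective successes, the conditional probability that the next one falls in $X(y)$ is at most $Mp$. Summing over the slot of the $n$th last effective success bounds the probability of reaching the origin within $T$ slots by $Tp(Mp)^{n-1}$.

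Proposition 1 now gives the bound on $V_T(p)$. Taking $T$ to be a small multiple of $p^{-n}$ gives $\tau^*(p)=\Omega(p^{-n})$, and runs give the matching upper bound. ∎

## Appendix D: Proof of Theorem 4

While no input arrives, both $a$ and $\Delta=s^2-az$ are constant.

### Upper Bound

Step 0 takes mean time $p^{-1}+p^{-2}$. Call one passage from Step 1 through Step 6 a *round*, and one passage through Steps 2–5 a *cycle*. Each round ends at the origin with probability $p$. It suffices to show that a round has mean length $O(L^2/\log L)$.

*Length of a cycle.* Let $g_1,\dots,g_4$ be the numbers of losses in the four requests of a cycle. They are independent of each other and of the past, with $\mathbb P(g_i=j)=p(1-p)^j$. Put
$$
s_1=L+1+g_1,\qquad s_2=L+1+g_3,\qquad H=L+1+g_1+g_2+g_3+g_4.
$$
The coasting velocities in Steps 2 and 4 are $s_1$ and $-s_2$. Let $\Delta'\ge0$ be the value of $s^2-z$ at the start of the cycle. It is zero in the first cycle of a round.

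The request in Step 2 arrives with $z=s_1^2-\Delta'$. The wait then takes at most $1+\Delta'/(2L)$ slots and ends with $0\le z\le s_1^2+2s_1$. The request in Step 3 therefore arrives with $0\le z\le3H^2$.

Since $s^2+z$ is constant while $a=-1$, the request in Step 4 arrives with $-s_2^2\le z\le4H^2$. The following wait takes $O(H^2/L)$ slots. It ends with $z=-z_0$, where $0\le z_0\le s_2^2+2s_2$ and $z_0$ does not depend on $g_4$.

Once the request in Step 5 arrives, we have $z=s^2-\Delta$, with the integer
$$
\Delta=s_2^2+z_0+2s_2g_4,\qquad L^2<\Delta\le4H^2. \tag{9}
$$
The remaining parts of the cycle, excluding braking, take $O(H)$ slots. Charge the term $\Delta'/(2L)$ to the preceding cycle, which produced $\Delta'$. Each cycle is then charged $O(H^2/L)$ slots, which has conditional mean $O(L)$.

*Probability of braking.* Let $R$ be the number of slots in Step 5 that satisfy the braking conditions if no braking packet arrives. If $\Delta\le12L^2$, then $R$ is the number of divisors of $\Delta$ in $(\sqrt L,L]$.

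Restrict attention to $0\le g_3,g_4<L$. Then $L<s_2\le2L$, and (9) gives $\Delta\le12L^2$. Each of these values of $g_3$ or $g_4$ has probability at least $p/e$.

Fix an odd $d\le L$, and let $\varphi$ denote Euler's function. At least $\lfloor L/d\rfloor\varphi(d)\ge L\varphi(d)/(2d)$ values of $s_2$ are coprime to $d$. For each of them, (9) shows that at least $\lfloor L/d\rfloor\ge L/(2d)$ values of $g_4$ give $d\mid\Delta$. Conditionally on the past, therefore,
$$
\mathbb ER\ge\left(\frac{pL}{2e}\right)^2\sum_{\substack{\sqrt L<d\le L\\ d\text{ odd}}}\frac{\varphi(d)}{d^2}=\Omega(\log L).
$$
The last step uses $\sum_{d\le Y,\ d\text{ odd}}\varphi(d)/d^2=(4/\pi^2)\log Y+O(1)$. This follows by substituting $\varphi(d)/d=\sum_{k\mid d}\mu(k)/k$, where $\mu$ is the Möbius function, and exchanging the sums.

Since $pR\le1$, a braking packet arrives in the cycle with conditional probability at least $\mathbb E[1-(1-p)^R]\ge p\,\mathbb ER/2$. A round thus contains $O(L/\log L)$ cycles on average. By Wald's identity, their total mean length is $O(L^2/\log L)$.

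*Braking.* If a braking packet arrives at $s=d$, then $w=-z/s=\Delta/d-d$ is a positive integer, and $w\le12L^{3/2}$. The new acceleration is $a=-s/w$. After $w$ slots, the velocity is $s+aw=0$ and the last coordinate is $z+2sw+aw^2=0$. Braking occurs once per round, and Step 1 takes $L$ slots. Both contributions are $o(L^2/\log L)$, which proves the upper bound.

### Lower Bound

Fix a horizon $T$. Call a state *regular* if $a\Delta\ne0$. Call slot $t<T$ a *chance* if the state at its start satisfies $z=-ws$ for an integer $0\le w\le2(T-t)$. Let $D(T)$ be twice the largest number of divisors of an integer in $[1,15T^4]$.

*A regular trajectory without inputs has at most $D(T)$ chances.* Write its velocity as $s(t)=a(t-\xi)$. At a chance $t$, put $t'=t+w$. Then
$$
(t-\xi)(t'-\xi)=\frac{s(s+aw)}{a^2}=\frac{\Delta}{a^2}\ne0,\qquad 0\le t\le t',\quad t+t'\le2T.
$$
Suppose there are two chances $t_1\ne t_2$. Subtracting their equations gives $k\xi=l$, where
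$$
k=t_1+t_1'-t_2-t_2',\qquad l=t_1t_1'-t_2t_2'.
$$
If $k=0$, the two pairs have the same sum and product, which forces $t_1=t_2$. So $0<|k|\le2T$ and $|l|\le T^2$. At every chance, $(kt-l)(kt'-l)=k^2\Delta/a^2$. This is a fixed nonzero integer of absolute value at most $15T^4$. Different chances give different divisors $kt-l$, which proves the claim.

*The end of a successful path.* Almost every $x_0$ is regular and has no chance on its trajectory without inputs, for any $T$. Take such an $x_0$, and suppose that the origin is first reached by the input in slot $t_f<T$. Then $\hat x(t_f)=(a,0,0)$ with $a\ne0$, and $S(t_f)=1$.

Let $t_0<t_f$ be the last slot that starts in a regular state. Necessarily $S(t_0)=1$. We show by backward induction that every slot $t\in[t_0,t_f)$ is a chance with $s(t)\ne0$. The state $\hat x(t+1)=(a,s,z)$ is nonzero and not regular, and $t+1$ is a chance. There are two cases.

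- If $a=0$, then $s\ne0$. The velocity in slot $t$ is also $s$, and the ratio $-z/s$ is larger there by $2$.
- If $a\ne0$, then $z=s^2/a$, and $w=-s/a$ is an integer in $[0,2(T-t-1)]$. In slot $t$, the velocity is $-a(w+1)\ne0$ and the ratio is $w+1$.

Thus $t_0$ is a regular chance with $S(t_0)=1$, and $t_f$ is the first later slot with $s=z=0$. Given a regular chance, the probability of a success in it and another in the first later slot with $s=z=0$ is at most $p^2$.

Each success starts a new trajectory without inputs, so the mean number of regular chances is at most $pT\,D(T)$. The origin is therefore reached within $T$ slots with probability at most $D(T)\,Tp^3$.

The divisor bound [12, Th. 317] gives $D(T)=\exp(O(\log T/\log\log T))$. For $T=\lfloor p^{-3}/(2D(\lceil p^{-3}\rceil))\rfloor$, the probability above is at most $1/2$. Hence $\tau^*(p)\ge T/2$, which proves the lower bound. ∎

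## Appendix E: Proof of Theorem 5

For almost every $x_0$, at least one success is needed to reach the target.

*Case 1.* Given $\Phi$, the model is (1) with $p=qP_{\rm cls}$. Seeing the current access decision does not help, since the input matters only upon success. Past access decisions can be simulated by private randomness.

For the lower bound, take $q=1/\lambda$, so that $pT$ is bounded. Theorem 1 and Jensen's inequality $\mathbb EP_{\rm cls}^n\ge(P_0e^{-\omega})^n$ give $\Omega(T^h\lambda^{-n})$.

For the upper bound, $0\le f\le1$ implies $1-(1-qf)^j\ge\min(jq,1)f/2$. By (5),
$$
\mathbb E\,p^j\le\left(qe^{-\omega\lambda q/2}\right)^j+q^je^{-\omega\lambda/2}\le(\omega\lambda)^{-j}+q^je^{-\omega\lambda/2}.
$$
Expanding the exponential, we obtain
$$
\mathbb E\left[p^ne^{2pT}\right]\le(\omega\lambda)^{-n}e^{2T/(\omega\lambda)}+e^{2qT-\omega\lambda/2}.
$$
For $q\le\omega\lambda/(8T)$, this is $O(\lambda^{-n})$, and Theorem 1 gives $O(\lambda^{h-n})$. For larger $q$, the probability of any success is at most $Te^{-\omega\lambda q}$, which is exponentially small in $\lambda$.

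*Case 2.* With $q=1/\lambda$, the controller is active and its first $n$ transmissions succeed with probability at least $(P_0e^{-\omega})^n/\lambda$. For any $q$, the probability of at least one success is at most $q\min(1,Te^{-\omega\lambda q})$. Splitting at $q=2\log\lambda/(\omega\lambda)$ shows that this is $O(\log\lambda/\lambda)$.

*Case 3.* Take $q=1/\lambda$, and form $\lfloor T/n\rfloor$ groups of $n$ consecutive slots. The directions $b_t$ in each group form a basis. Before transmitting, the controller scans the groups in order. In each group, it considers the first slot whose direction is outside the span of those already selected, and selects it if it is scheduled. Each such test succeeds independently with probability $q$.

The controller thus finds $n$ independent scheduled directions with probability $\mathbb P(\operatorname{Bin}(\lfloor T/n\rfloor,q)\ge n)$. It uses these slots to steer to $\hat x(T)=x_{\rm des}$, and sends zero in its other transmissions. All $n$ packets arrive with probability $\mathbb EP_{\rm cls}^n\ge(P_0e^{-\omega})^n$. The limit inferior of its success probability is therefore at least
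$$
(P_0e^{-\omega})^n\,\mathbb P(\operatorname{Poisson}(\theta/n)\ge n)>0. \qquad ∎
$$
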